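\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{On the Redundancy of Direct Shaping Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how closely \emph{direct shaping codes}, a family of adaptive rate-1 codes for flash memory, approach the minimum average cost $C^*$. Liu and Siegel found the limiting cost for i.i.d.\ words of fixed length and showed that it generally exceeds $C^*$. We consider $t$ words of length $m$, where both parameters may grow. For i.i.d.\ words on SLC (one bit per cell) flash, we show that the excess over their limit is at most $\sqrt{2^m/(mt)}$. For $t\geq 2^m$, this is optimal up to a constant in the worst case among word-by-word codes. We then consider stationary ergodic sources whose entropy rate $H$ is not extreme ($0<H<\ln2$ for SLC). As $m\to\infty$, the cost tends to $C^*$ if $t$ grows with exponent above $H$, and to the cost of random data if the exponent is below $H$. When such a source is an irreducible aperiodic Markov chain with positive varentropy, we derive an expansion of the cost that is uniform in $t$, with an explicit $1/m$ term and a Gaussian transition between the two regimes. Finally, for nonlattice chains on SLC flash, we prove that the best parsing length for $n$ bits has redundancy $(\kappa H+o(1))/\ln n$, with $\kappa>0$ given in closed form.
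\end{abstract}

\section{Introduction}

A NAND flash cell degrades each time it is programmed and erased, by an amount that depends on the level written to it. In SLC flash, writing a 0 does more harm than writing a 1. This harm is commonly expressed as a \emph{cost}, and a \emph{shaping code} lowers the average cost of the stored data.

Jagmohan et al.~\cite{Jagmohan} designed shaping codes for uniform data. For i.i.d.\ sources, Liu et al.~\cite{LHBS} found the minimum average cost at a given rate and approached it by compression followed by variable-length shaping. We write $C^*$ for this minimum at rate 1. The \emph{direct shaping code} of Sharon et al.~\cite{Sharon} is simpler and uses no source statistics. It parses the data into words of length $m$ and assigns the $k$th cheapest codeword to the word that has so far been the $k$th most frequent.

The work closest to ours is that of Liu and Siegel~\cite{LS}. For fixed $m$ and i.i.d.\ words with probabilities $P_1\geq P_2\geq\cdots$, they proved that the expected average cost converges to $\sum_kP_kc_k/m$, where $c_1\leq c_2\leq\cdots$ are the codeword costs~\cite[Theorem 6]{LS}. They concluded that the code is suboptimal unless the word distribution has Gibbs form~\cite[Corollary 7]{LS}. These results give no rate of convergence and do not cover dependent words. Nor do they say how to choose $m$: longer words permit a better dictionary, but that dictionary takes exponentially longer to learn.

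We draw on ideas from several other areas. The dictionary update is the frequency count rule for self-organizing lists~\cite{Rivest}, an instance of follow-the-leader~\cite{KV05}. The threshold $e^{mH}$ is familiar from recurrence times and block estimation~\cite{OW,MS}, and Kontoyiannis~\cite{Kont} proved Gaussian fluctuations for logarithmic recurrence times. The rank of a word under a known source is studied in~\cite{SV,KV}. For i.i.d.\ letters, convergence of the best \emph{fixed} dictionary to $C^*$ is equivalent to a result of Alicki and Fannes on work extraction~\cite{AF}. Finite-size corrections to related thermodynamic quantities are studied in~\cite{TH,WCV}. In particular, Tajima and Hayashi~\cite{TH} evaluate such a correction through a relative entropy and refined limit theorems, as we do in Section~\ref{sec:gap}. We know of no earlier analysis of the adaptive code with growing $m$.

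In this paper, we study the expected average cost $C(m,t)$ of encoding $t$ words. Section~\ref{sec:model} describes the code and our standing assumption~\eqref{eq:range} on the entropy rate $H$. In Section~\ref{sec:fixed}, we prove a finite-length form of the theorem of Liu and Siegel. In Section~\ref{sec:ergodic}, we show that for stationary ergodic sources the suboptimality disappears when $m$ grows at a suitable rate. Section~\ref{sec:markov} contains the main result, Theorem~\ref{thm:main}. For an irreducible aperiodic Markov source with varentropy rate $V>0$, as $m\to\infty$ and uniformly in $t\geq1$,
\[
C(m,t)=C^*+\frac{\kappa_m+o(1)}{m}+\bigl(\bar a-C^*+o(1)\bigr)\,Q\!\left(\frac{\ln t-mH}{\sqrt{mV}}\right).
\]
Here $\bar a$ is the cost of uniformly random data and $Q$ is the standard Gaussian tail function. The coefficient $\kappa_m$ is explicit and bounded, and it does not depend on $m$ for nonlattice sources. When $\kappa_m\to\kappa>0$, the best parsing length for $n$ letters has redundancy $(\kappa H+o(1))/\ln n$. This is the same order as the average redundancy of LZ78 compression on memoryless sources~\cite{LSz}.

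\section{Direct Shaping Codes}\label{sec:model}

\subsection{Encoder and Cost Model}

The data and the cells share an ordered alphabet $\A$ of $q\geq2$ letters. Writing a letter $y$ costs $a(y)$, the cost of a word is the sum of its letter costs, and the $a(y)$ are not all equal. We normalize $\min a=0$ and put $\Delta=\max a$. Let $\bar a$ and $\sigma^2$ be the mean and variance of $a$ under the uniform distribution. For SLC flash, $q=2$, $a(1)=0$, $a(0)=1$ and $\bar a=\sigma=1/2$. The model of~\cite{LS} with an arbitrary cost vector is obtained by treating each of its words as one letter. As in~\cite[Section V]{LS}, there are no read errors.

A stationary source $X_1,X_2,\ldots$ is parsed into words $W_1,W_2,\ldots$ of length $m$. Put $M=q^m$. Let $P$ be the law of $W_1$, with sorted values $P_1\geq\cdots\geq P_M$, and let $c_1\leq\cdots\leq c_M$ be the codeword costs. Denote by $n_s(\x)$ the number of occurrences of $\x$ among $W_1,\ldots,W_s$, and by $r_s(\x)$ its position in the dictionary after these words. The initial order $r_0$ is lexicographic.

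The encoder writes $W_{s+1}$ as the codeword in position $r_s(W_{s+1})$. It then increments the count of this word and moves it ahead of every word whose count is no larger. We use the following properties.
\begin{itemize}
\item[(D1)] The counts are non-increasing along the dictionary.
\item[(D2)] If $\x\neq W_s$, then $r_s(\x)-r_{s-1}(\x)\in\{0,1\}$. In particular, an \emph{unseen} word, one with $n_s(\x)=0$, satisfies $r_0(\x)\leq r_s(\x)\leq r_0(\x)+s$.
\end{itemize}
The expected cost per letter of the code and that of the best fixed dictionary are, respectively,
\[
C(m,t)=\frac1{mt}\sum_{s=0}^{t-1}\E\,c_{r_s(W_{s+1})},\qquad S(m)=\frac1m\sum_{k=1}^MP_kc_k .
\]
In this notation, \cite[Theorem 6]{LS} states that $C(m,t)\to S(m)$ as $t\to\infty$ when the words are i.i.d.

\subsection{Minimum Average Cost}

Let $H$ be the entropy rate in nats and $q_0$ the number of letters of cost zero. Except in Section~\ref{sec:fixed}, we assume that
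\begin{equation}\label{eq:range}
\ln q_0<H<\ln q .
\end{equation}
There is then a unique $\beta>0$ for which the Gibbs distribution $\hat p(y)=e^{-\beta a(y)}/Z$ has entropy $H$. Its mean cost is $C^*<\bar a$, and $H=\beta C^*+\ln Z$. The sorted word probabilities $\hat P_k=e^{-\beta c_k}/Z^m$ satisfy
\begin{equation}\label{eq:gibbs}
\beta(c_k-mC^*)=-\ln\hat P_k-mH .
\end{equation}
For any injective map of $\A^n$ to itself, the cross entropy of the output with $\hat p^{\,n}$ is at least $H(X_1,\ldots,X_n)\geq nH$. By~\eqref{eq:gibbs}, its expected cost is at least $nC^*$. Hence $C(m,t)\geq C^*$ and $S(m)\geq C^*$.

The next lemma gives the cost of the two kinds of dictionary position that will matter.

\begin{lemma}\label{lem:position}
Fix $\eta>0$. For every sufficiently small $\alpha>0$, the following hold for all large $m$.
\begin{itemize}
\item[(a)] If $k\leq e^{m(H+\alpha)}$, then $c_k/m\leq C^*+\eta$. If $k\geq e^{m(H-\alpha)}$, then $c_k/m\geq C^*-\eta$.
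\item[(b)] If $s\leq e^{m(H+\alpha)}$, $n_s(\x)=0$, and the first $\lfloor\alpha m\rfloor$ letters of $\x$ are not all equal, then $|c_{r_s(\x)}/m-\bar a|\leq\eta$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) A Gibbs distribution with parameter slightly below $\beta$ has mean cost below $C^*+\eta$ and entropy $H'>H$. Its typical set contains $e^{m(H'-o(1))}$ words of cost at most $m(C^*+\eta)$, which proves the first claim. The second follows from~\eqref{eq:gibbs} and $k\hat P_k\leq1$ when $\alpha\leq\beta\eta$.

(b) Put $j=\lfloor\alpha m\rfloor$. The condition on the prefix gives $q^{m-j}<r_0(\x)\leq M-q^{m-j}$. By Hoeffding's inequality, at most $Me^{-2m\eta^2/\Delta^2}$ codewords cost less than $m(\bar a-\eta)$, and at most as many cost more than $m(\bar a+\eta)$. Since $H<\ln q$, both this number and $s$ are at most $q^{m-j}/2$ when $\alpha$ is small and $m$ is large. Now apply (D2).
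\end{IEEEproof}

\section{Finite-Length Performance for I.I.D.\ Words}\label{sec:fixed}

We first make the theorem of Liu and Siegel quantitative. A \emph{word-by-word code} is one that encodes $W_{s+1}$ by a bijection of $\A^m$ determined by $W_1,\ldots,W_s$. Direct shaping codes are of this type.

\begin{theorem}\label{thm:fixed}
Suppose that the words are i.i.d. For every $P$ and all $m,t\geq1$,
\[
0\leq C(m,t)-S(m)\leq2\sigma\sqrt{\frac{M}{mt}} .
\]
For SLC flash and $t\geq M$, every word-by-word code has expected cost per letter at least $S(m)+\frac1{50}\sqrt{M/(mt)}$ for some $P$.
\end{theorem}

\begin{IEEEproof}
The word $W_{s+1}$ is independent of $r_s$, so $C(m,t)\geq S(m)$ by rearrangement. Put $b_k=c_k-m\bar a$, so that $\sum_kb_k=0$ and $\sum_kb_k^2=\sigma^2mM$. By (D1), $r_s$ minimizes $\sum_\x n_s(\x)b_{r(\x)}$ over all orders $r$. Comparing it with the order that sorts $P$ gives, for $s\geq1$,
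\[
\E\sum_\x P(\x)b_{r_s(\x)}-\sum_kP_kb_k
\leq\E\sum_\x\Bigl(P(\x)-\frac{n_s(\x)}s\Bigr)b_{r_s(\x)}\leq\sigma\sqrt{\frac{mM}s}.
\]
The last step uses the Cauchy--Schwarz inequality and $\E\|P-n_s/s\|_2^2\leq1/s$. For $s=0$, the left side is at most $b_M-b_1\leq\sigma\sqrt{2mM}$. By convexity, $\sum_{s=1}^{t-1}s^{-1/2}\leq\int_{1/2}^{t}u^{-1/2}du=2\sqrt t-\sqrt2$. Summing over $s$ proves the upper bound.

For the converse we use Assouad's method~\cite{Assouad}. Split the words into pairs $(\x_j,\x_j')$ and put $\epsilon=\frac14\sqrt{M/t}\leq\frac14$. With independent uniform signs $\xi_j$, give the words of pair $j$ the probabilities $(1\pm\epsilon\xi_j)/M$. The $b_k$ are the values of a centered binomial variable with variance $m/4$ and fourth moment at most $3(m/4)^2$. By symmetry and H\"older's inequality,
\[
mS(m)-\frac m2=-\frac\epsilon M\sum_k|b_k|\leq-\epsilon\sqrt{m/12}.
\]
After $s<t$ words, the posterior mean of $\xi_j$ is $\bar\xi_j=\tanh(N_j\operatorname{artanh}\epsilon)$, where $N_j=n_s(\x_j)-n_s(\x_j')$. We have $\operatorname{artanh}\epsilon\leq16\epsilon/15$ and $\E N_j^2\leq2t/M+4\epsilon^2t^2/M^2=9t/(4M)$. Thus $\E\bar\xi_j^2\leq0.16$.

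Let $b(\x)$ be the centered cost that the code assigns to $\x$ at this step. By the Cauchy--Schwarz inequality, the expected centered cost of the next word is
\[
\frac\epsilon M\,\E\sum_j\bar\xi_j\bigl(b(\x_j)-b(\x_j')\bigr)
\geq-\frac\epsilon M\sqrt{\frac{0.16M}2}\sqrt{\frac{mM}2}=-0.2\,\epsilon\sqrt m .
\]
Averaged over the signs, the excess per letter is therefore at least $(12^{-1/2}-0.2)\epsilon/\sqrt m>\frac1{50}\sqrt{M/(mt)}$.
\end{IEEEproof}

\section{Asymptotic Optimality for Ergodic Sources}\label{sec:ergodic}

We now let the parsing length grow. The following theorem locates the amount of data needed to learn the dictionary.

\begin{theorem}\label{thm:ergodic}
Let the source be stationary and ergodic and satisfy~\eqref{eq:range}, and let $t=t(m)$. Then
\[
\lim_{m\to\infty}C(m,t)=
\begin{cases}
C^*&\text{if }\liminf_m(\ln t)/m>H,\\
\bar a&\text{if }\limsup_m(\ln t)/m<H.
\end{cases}
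\]
In particular, encoding $n$ letters with $m=\lfloor\log_qn\rfloor$ attains $C^*$ as $n\to\infty$ for every such source.
\end{theorem}

\begin{IEEEproof}
Fix $\eta>0$ and a small $\alpha$ as in Lemma~\ref{lem:position}.

In the first case, we may assume that $\tau=te^{-m(H+\alpha)}\geq1$. If $n_s(\x)\geq\tau$, then (D1) gives $r_s(\x)\leq s/n_s(\x)\leq e^{m(H+\alpha)}$, so $\x$ costs at most $m(C^*+\eta)$. Each word is read at most $2\tau$ times while its count is below $\tau$. By the Shannon--McMillan theorem, some set of at most $e^{m(H+\alpha/2)}$ words has probability $1-o(1)$. Hence
\[
C^*\leq C(m,t)\leq C^*+\eta+\Delta\bigl(2e^{-m\alpha/2}+o(1)\bigr).
\]

In the second case, we may assume that $t\leq e^{m(H-2\alpha)}$. As in~\cite{Kont}, extend the source to negative times and condition on the past. By the chain rule and the ergodic theorem, the conditional probability of $W_{s+1}$ given all earlier letters is at most $e^{-m(H-\alpha)}$, except on an event of probability $o(1)$. This holds uniformly in $s$ by stationarity. Thus $W_{s+1}\in\{W_1,\ldots,W_s\}$ with probability at most $e^{-m\alpha}+o(1)$. An ergodic source with $H>0$ has $\Pr\{X_1=\cdots=X_j\}\to0$ as $j\to\infty$. Lemma~\ref{lem:position}(b) therefore applies to $W_{s+1}$ with probability $1-o(1)$, and $|C(m,t)-\bar a|\leq\eta+o(1)$.
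\end{IEEEproof}

\section{Redundancy for Markov Sources}\label{sec:markov}

In this section, the source is a stationary Markov chain satisfying~\eqref{eq:range}. It is irreducible and aperiodic on the letters it uses, with transition matrix $p$ and stationary law $\mu$. This includes i.i.d.\ sources. Put
\[
J=-\ln P(W_1),\qquad I=H(X_1)-H,\qquad V=\lim_{m\to\infty}\frac{\operatorname{Var}J}m ,
\]
so that $\E J=mH+I$. We assume that $V>0$.

A hat marks the corresponding quantity for the i.i.d.\ source $\hat p$. That source satisfies the same assumptions, with the same $H$ and with $\hat V=\beta^2\operatorname{Var}_{\hat p}(a)$. The constants $K<\infty$ and $\gamma<1$ depend only on the source and the costs and may change from line to line. We write $\varphi_V$ for the centered Gaussian density of variance $V$.

\subsection{Distribution of the Word Probabilities}

The source is \emph{lattice} if there are $d>0$, a real $\omega$ and a function $\psi$ such that
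\begin{equation}\label{eq:lattice}
-\ln p(y,y')\in\omega+\psi(y')-\psi(y)+d\Z\qquad\text{whenever }p(y,y')>0 .
\end{equation}
We take the largest such $d$, whose existence is shown in the Appendix. In this case $J-m\omega\in\tau(X_1,X_m)+d\Z$, where $\tau(y,y')=-\ln\mu(y)-\omega+\psi(y')-\psi(y)$. Let $\nu$ be the measure to which each pair $(y,y')$ contributes mass $d\mu(y)\mu(y')$ at every point of $\tau(y,y')+d\Z$. For a nonlattice source, let $\nu$ be Lebesgue measure and put $\omega=0$. Define
\[
F(u)=\int_{(-\infty,u]}e^w\,\nu(dw),\qquad F^{-1}(b)=\min\{u:F(u)\geq b\},\qquad f(w)=e^{w-F^{-1}(e^w)} .
\]
In the nonlattice case, $f\equiv1$. In the lattice case, $f$ has period $d$, is piecewise continuous, and is bounded away from $0$ and $\infty$. Write $\langle h\rangle=\lim_{\ell\to\infty}\ell^{-1}\int_0^\ell h$ for the mean of a function. The substitution $b=e^w$ shows that the integral of $f$ over a period equals the $\nu$-mass of a period, so $\langle f\rangle=1$.

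Let $N(u)$ be the number of words with $P(\x)\geq e^{-u}$. We need the following estimates, which come from classical methods.

\begin{lemma}\label{lem:spectrum}
There is $\delta>0$ such that the following hold for large $m$.
\begin{itemize}
\item[(a)] $\Pr\{|J-mH|\geq z\sqrt m\}\leq Ke^{-z^2/K}$ for all $z\geq0$.
\item[(b)] $\Pr\{J>mH+z\sqrt{mV}\pm12\ln m\}=(1+o(1))Q(z)+O(m^{-3})$, uniformly in real $z$.
\item[(c)] $N(u)\leq Ke^u/\sqrt m$ for all $u$, and $N(u)\geq e^{u-K-K(u-mH)^2/m}/\sqrt m$ for $|u-mH|\leq\delta m$.
\item[(d)] For fixed $B$, uniformly in $x=(u-mH)/\sqrt m\in[-B,B]$,
\[
N(u)=(1+o(1))\,m^{-1/2}\varphi_V(x)\,e^{m\omega}F(u-m\omega).
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

It is convenient to measure positions on a logarithmic scale. Let $T$ have density
\[
g(u)=e^uP_{\lceil e^u\rceil},\qquad u\leq\ln M .
\]
Then $\lceil e^T\rceil$ has law $(P_k)$, and $J'=-\ln P_{\lceil e^T\rceil}$ is distributed as $J$. Since $kP_k\leq1$, we have $T\leq J'$. Also, $\Pr\{T\leq u,\,J'\geq u'\}\leq e^{u-u'}$. Lemma~\ref{lem:spectrum}(a) thus gives
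\begin{equation}\label{eq:tail}
\Pr\{|T-mH|\geq z\sqrt m\}\leq Ke^{-z^2/K}+e^{-z\sqrt m/2}.
\end{equation}

\subsection{Cost of Learning the Dictionary}

Words much more likely than $1/t$ are ranked almost perfectly, while words much less likely than $1/t$ are almost always unseen. The next lemma shows that this accounts for the cost of adaptation, even in the range where that cost is polynomially small.

\begin{lemma}\label{lem:learning}
For every $\epsilon>0$, all sufficiently large $m$ and all $t\geq1$,
\[
\bigl|C(m,t)-S(m)-(\bar a-C^*)Q(z)\bigr|\leq\epsilon Q(z)+m^{-2},\qquad z=\frac{\ln t-mH}{\sqrt{mV}} .
\]
\end{lemma}

\begin{IEEEproof}
Since $H>0$ and the chain is irreducible, no cycle consists only of transitions of probability one. Hence $P_1\leq K\gamma^m$. By geometric ergodicity, the conditional law of $W_j$ given $W_1,\ldots,W_{j-2}$ is within a factor $1\pm K\gamma^m$ of $P$.

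We first remove the dependence between the dictionary and the next word. Put $e_s=m^{-1}\sum_\x P(\x)c_{r_s(\x)}$. For $s\geq1$, we have $\E\,c_{r_{s-1}(W_{s+1})}=m\E e_{s-1}+O(m\gamma^m)$. By (D2), replacing $r_{s-1}$ with $r_s$ changes the left side by at most
\[
m\Delta\Pr\{W_{s+1}=W_s\}+2P_1\sum_{k<M}(c_{k+1}-c_k)=O(m\gamma^m),
\]
where we used $\Pr\{W_{s+1}=W_s\}\leq P_1/\min\mu$. Therefore
\begin{equation}\label{eq:average}
C(m,t)=\frac1t\sum_{s=0}^{t-1}\E\,e_{\max\{s-1,0\}}+O(\gamma^m).
\end{equation}

Put $\lambda=m^{12}/t$, and let $k_0$ be the number of words with $P(\x)\geq\lambda$. Define
\[
\rho_-=\Pr\{J>\ln t-12\ln m\}=\sum_{k>k_0}P_k,\qquad\rho_+=\Pr\{J>\ln t+12\ln m\}.
\]
By Lemma~\ref{lem:spectrum}(b), both equal $(1+o(1))Q(z)+O(m^{-3})$. If $k_0\geq1$, then $t\geq m^{12}$, and we discard the terms $e_s$ with $s<t/m^3$ from~\eqref{eq:average}. They make up a fraction $O(m^{-3})$ of the terms. If $k_0=0$, we discard nothing. Fix a remaining $s<t$, and let $\x_k$ be the word with $r_s(\x_k)=k$.

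We claim that an event $\mathcal G$ of probability $1-O(m^{-3})$ satisfies
\begin{equation}\label{eq:good}
n_s(\x_k)>0\quad\text{and}\quad P(\x_k)\geq(1-2m^{-3})P_k\qquad\text{for all }k\leq k_0 .
\end{equation}
This is vacuous if $k_0=0$. Otherwise $s\lambda\geq m^9$. Count the occurrences of $\x$ separately at odd and at even times. Each count lies stochastically between two binomial variables with success probabilities $(1\pm K\gamma^m)P(\x)$. By Chernoff's inequality and a union bound, with probability at least $1-4Me^{-m^3/K}$,
\begin{align*}
n_s(\x)&\leq(1+m^{-3})\,s\max\{P(\x),\lambda/2\}&&\text{for all }\x,\\
n_s(\x)&\geq(1-m^{-3})\,sP(\x)&&\text{whenever }P(\x)\geq\lambda .
\end{align*}
On this event, for $k\leq k_0$, the $k$th largest count $n_s(\x_k)$ is at least $(1-m^{-3})sP_k$. Since $P_k\geq\lambda$, the first inequality then gives~\eqref{eq:good}.

We always have $\sum_{k\leq k_0}P(\x_k)\leq\sum_{k\leq k_0}P_k$. With~\eqref{eq:good}, this implies $\sum_{k\leq k_0}|P(\x_k)-P_k|\leq4m^{-3}$. Hence, on $\mathcal G$,
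\begin{equation}\label{eq:split}
e_s-S(m)=\sum_{k>k_0}P(\x_k)\frac{c_k}m-\sum_{k>k_0}P_k\frac{c_k}m+O(m^{-3}),
\end{equation}
and $\sum_{k>k_0}P(\x_k)=\rho_-+O(m^{-3})$.

Fix $\eta>0$ and take $\alpha$ from Lemma~\ref{lem:position}. From here on, implied constants may depend on $\eta$. If $t>e^{m(H+\alpha)}$, then $\rho_-$ and $Q(z)$ are $O(m^{-3})$, and the lemma follows from~\eqref{eq:average} and~\eqref{eq:split}. So assume that $t\leq e^{m(H+\alpha)}$. By~\eqref{eq:tail} and Lemma~\ref{lem:position}(a), the second sum in~\eqref{eq:split} is within $\eta\rho_-+O(m^{-3})$ of $C^*\rho_-$.

For the first sum, let $\mathcal U$ be the set of unseen words with $P(\x)<m^{-12}/t$ whose first $\lfloor\alpha m\rfloor$ letters are not all equal. A word of such small probability has been seen with probability at most $m^{-12}$. Therefore
\[
P(\mathcal U)\leq\rho_+,\qquad\E P(\mathcal U)\geq\rho_+-m^{-12}-K\gamma^{\alpha m}.
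\]
On $\mathcal G$, the words of $\mathcal U$ lie beyond position $k_0$, and Lemma~\ref{lem:position}(b) applies to each of them. The other words beyond position $k_0$ have total probability $\rho_--P(\mathcal U)+O(m^{-3})$. So the first sum is within $\eta\rho_-+2\Delta(\rho_--P(\mathcal U))+O(m^{-3})$ of $\bar a\rho_-$. Taking expectations,
\[
\bigl|\E e_s-S(m)-(\bar a-C^*)\rho_-\bigr|\leq2\eta\rho_-+2\Delta(\rho_--\rho_+)+O(m^{-3}).
\]
All estimates are uniform in $s$ and $t$. Substituting the estimates for $\rho_\pm$ and using~\eqref{eq:average} with $\eta=\epsilon/3$ completes the proof.
\end{IEEEproof}

\subsection{Cost of the Best Fixed Dictionary}\label{sec:gap}

Put $v=V/\hat V$ and $\Gamma(u)=\langle f(\cdot)\ln\hat f(\cdot+u)\rangle$. With $G$ a standard Gaussian variable, define
\begin{equation}\label{eq:kappa}
\kappa_m=\frac1\beta\left[I+\frac{v-1-\ln v}2+\langle f\ln f\rangle-\E\,\Gamma\!\left(m(\omega-\hat\omega)+\frac{(v-1)G^2-\ln v}2\right)\right].
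\end{equation}
The sequence $\kappa_m$ is bounded. Since $\langle f\rangle=\langle\hat f\rangle=1$, we have $\langle f\ln f\rangle\geq\Gamma(u)$ for all $u$. Hence $\beta\kappa_m\geq I+(v-1-\ln v)/2\geq0$.

We call the source \emph{resonant} if both it and $\hat p$ are lattice and $d/\hat d$ is rational. Otherwise $\Gamma\equiv\langle\ln\hat f\rangle$, by Weyl's equidistribution theorem when both are lattice, and $\kappa_m$ is a constant $\kappa$.

\begin{lemma}\label{lem:gap}
As $m\to\infty$, $S(m)=C^*+(\kappa_m+o(1))/m$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:gibbs},
\begin{equation}\label{eq:divergence}
\beta m\bigl(S(m)-C^*\bigr)=I+\sum_kP_k\ln\frac{P_k}{\hat P_k}=I+\int g\ln\frac g{\hat g}\,du .
\end{equation}
Put $x=(u-mH)/\sqrt m$ and
\[
U(u)=-\ln P_{\lceil e^u\rceil}=\min\{u':N(u')\geq e^u\},
\]
so that $g(u)=e^{u-U(u)}$.

We first restrict the integral to bounded $x$. The upper bound in Lemma~\ref{lem:spectrum}(c) gives $U(u)\geq u+\frac12\ln m-\ln K$. With the constant $K$ of that lemma, put $u'=u+\frac12\ln m+7K(1+x^2)$. If $|x|\leq\delta'\sqrt m$ for a small enough $\delta'>0$, then $|u'-mH|\leq\delta m$ and $(u'-mH)^2/m\leq6(1+x^2)$. The lower bound in (c) then gives $N(u')\geq e^u$, that is, $U(u)\leq u'$. Thus, after enlarging $K$,
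\begin{equation}\label{eq:envelope}
\bigl|\ln\bigl(\sqrt m\,g(u)\bigr)\bigr|\leq K(1+x^2)\qquad\text{for }|x|\leq\delta'\sqrt m ,
\end{equation}
and the same holds for $\hat g$. Moreover, $|\ln(P_k/\hat P_k)|\leq Km$ whenever $P_k>0$. It follows that $|\ln(g/\hat g)|\leq K(1+x^2)$ wherever $g>0$. By~\eqref{eq:tail}, the contribution of $|x|>B$ to~\eqref{eq:divergence} tends to zero as $B\to\infty$, uniformly in large $m$.

Now fix $B$ and let $|x|\leq B$. Put
\[
w=u-m\omega-\ln\bigl(\varphi_V(x)/\sqrt m\bigr).
\]
By Lemma~\ref{lem:spectrum}(d), $N(u')e^{-u}=(1+o(1))F(u'-m\omega)e^{-w}$ whenever $u'=u+O(\ln m)$. This range contains $U(u)$ by~\eqref{eq:envelope}, and it contains $m\omega+F^{-1}(e^{w+O(1)})$. Hence there is a sequence $\epsilon_m\to0$ such that
\[
F^{-1}(e^{w-\epsilon_m})\leq U(u)-m\omega\leq F^{-1}(e^{w+\epsilon_m}).
\]
Consequently,
\[
\sqrt m\,g(u)=(1+o(1))\,\varphi_V(x)f(w),
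\]
unless $w$ is within $\epsilon_m$ of a discontinuity of $f$. The same statement holds for $\hat g$, with $w$ replaced by
\[
\hat w=w+m(\omega-\hat\omega)+L(x),\qquad L(x)=\ln\frac{\varphi_V(x)}{\varphi_{\hat V}(x)}=\frac{(v-1)x^2/V-\ln v}2 .
\]
Both $dw/du$ and $d\hat w/du$ are $1+o(1)$, so the exceptional values of $u$ have measure $o(\sqrt m)$. The integrand in~\eqref{eq:divergence} is $O(m^{-1/2})$ by~\eqref{eq:envelope}. The range $|x|\leq B$ therefore contributes
\begin{equation}\label{eq:window}
\frac1{\sqrt m}\int_{|x|\leq B}\varphi_V(x)f(w)\bigl[L(x)+\ln f(w)-\ln\hat f(\hat w)\bigr]du+o(1).
\end{equation}

Cut this range into intervals of length about $m^{1/4}$ in $u$. On each interval, $x$, $w-u$ and $\hat w-w$ vary by $o(1)$. Since $f$ and $\ln\hat f$ are bounded, periodic and piecewise continuous, freezing these three quantities changes the average over the interval by $o(1)$.

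The averages of $f$, $f\ln f$ and $f(\cdot)\ln\hat f(\cdot+b)$ over a long interval tend to $1$, $\langle f\ln f\rangle$ and $\Gamma(b)$, uniformly in $b$ and in the location of the interval. This is clear when $f$ and $\hat f$ have a common period, and follows from Weyl's theorem otherwise. As $\Gamma$ is bounded and uniformly continuous, the resulting Riemann sum shows that~\eqref{eq:window} equals
\[
\int_{-B}^B\varphi_V(x)\bigl[L(x)+\langle f\ln f\rangle-\Gamma\bigl(m(\omega-\hat\omega)+L(x)\bigr)\bigr]dx+o(1).
\]
Let $B\to\infty$ and note that $\int\varphi_VL\,dx=(v-1-\ln v)/2$. This gives~\eqref{eq:kappa}.
\end{IEEEproof}

\subsection{Redundancy and the Best Parsing Length}

Lemmas~\ref{lem:learning} and~\ref{lem:gap} together prove our main result.

\begin{theorem}\label{thm:main}
Let the source be a stationary, irreducible and aperiodic Markov chain satisfying~\eqref{eq:range}, with $V>0$. As $m\to\infty$, uniformly in $t\geq1$,
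\[
C(m,t)=C^*+\frac{\kappa_m+o(1)}m+\bigl(\bar a-C^*+o(1)\bigr)\,Q\!\left(\frac{\ln t-mH}{\sqrt{mV}}\right),
\]
where $\kappa_m$ is given by~\eqref{eq:kappa}. Unless the source is resonant, $\kappa_m$ does not depend on $m$.
\end{theorem}

\begin{remark}
For SLC flash, $C^*\in(0,1/2)$ is the point at which the binary entropy equals $H$. Also, $\beta=\ln((1-C^*)/C^*)$, $\hat V=\beta^2C^*(1-C^*)$ and $\hat d=\beta$. Over one period, $\ln\hat f$ increases with slope one up to the value $\ln(\beta/(1-e^{-\beta}))$. Its mean is therefore $\ln(\beta/(1-e^{-\beta}))-\beta/2$. For a nonlattice source, we obtain
\begin{equation}\label{eq:slc}
\kappa=\frac1\beta\left[I+\frac{v-1-\ln v}2+\ln\frac{\sinh(\beta/2)}{\beta/2}\right]>0 .
\end{equation}
The first term is due to memory across word boundaries, the second to the mismatch of varentropies, and the third to the integrality of the costs. A binary chain with positive transition probabilities is nonlattice unless
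\[
\ln\frac{p(1,1)}{p(0,0)}\quad\text{and}\quad\ln\frac{p(0,1)p(1,0)}{p(0,0)^2}
\]
are rationally dependent. So~\eqref{eq:slc} applies to almost every binary chain.
\end{remark}

We can now optimize the parsing length. For $n$ source letters, disregarding an incomplete final word, define the redundancy
\[
R(n)=\min_{1\leq m\leq n}C\bigl(m,\lfloor n/m\rfloor\bigr)-C^* .
\]

\begin{corollary}\label{cor:best}
Under the assumptions of Theorem~\ref{thm:main}, $R(n)=O(1/\ln n)$. If $\liminf\kappa_m>0$, in particular if $I>0$ or $v\neq1$, then $R(n)=\Theta(1/\ln n)$. If $\kappa_m\to\kappa>0$, then
\[
R(n)=\frac{\kappa H+o(1)}{\ln n}.
\]
In that case, this redundancy is attained by $m=\lfloor(\ln n-(\ln n)^{2/3})/H\rfloor$, and the source-independent choice $m=\lfloor\log_qn\rfloor$ has redundancy $(\kappa\ln q+o(1))/\ln n$.
\end{corollary}

\begin{IEEEproof}
For both choices of $m$, the argument of $Q$ in Theorem~\ref{thm:main} is at least $(\ln n)^{1/6}/K$. The last term of the expansion is then $o(1/\ln n)$, which proves the claims about these choices and the upper bounds.

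Suppose that $\kappa_-=\liminf\kappa_m>0$, and fix $\epsilon\in(0,1)$. By Theorem~\ref{thm:main}, there is $m_0$ such that for all $m\geq m_0$ and all $t$,
\[
C(m,t)-C^*\geq(1-\epsilon)\left[\frac{\kappa_-}m+(\bar a-C^*)\,Q\!\left(\frac{\ln t-mH}{\sqrt{mV}}\right)\right].
\]
If $m\leq(\ln n)/H$, this is at least $(1-\epsilon)\kappa_-H/\ln n$. If $m>(\ln n)/H$, the argument of $Q$ is negative, and the bound is at least $(1-\epsilon)(\bar a-C^*)/2$.

It remains to exclude each fixed $m<m_0$. Put $A_s=\sum_\x n_s(\x)c_{r_s(\x)}$. By (D1), $A_{s+1}\leq A_s+c_{r_s(W_{s+1})}$, so the total cost of $t$ words is at least $A_t$. The word process is ergodic by aperiodicity, so $A_t/(mt)\to S(m)$ almost surely. Thus $\liminf_tC(m,t)\geq S(m)$. Concatenating dictionaries shows that $S(jm)\leq S(m)$ for all $j$, and $S(jm)>C^*$ for large $j$ by Lemma~\ref{lem:gap}. Hence $S(m)>C^*$, and a bounded parsing length has redundancy bounded away from zero.
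\end{IEEEproof}

\begin{example}
On SLC flash, consider the symmetric binary chain that changes state with probability $\epsilon\in(0,1/2)$. This source is resonant, with $H=-\epsilon\ln\epsilon-(1-\epsilon)\ln(1-\epsilon)$ and $C^*=\epsilon$. There are $2\binom{m-1}k$ words with $k$ changes of state. By Pascal's rule, the sorted dictionary gives half of them cost $k$ and half of them cost $k+1$. Hence $S(m)=\epsilon+(1/2-\epsilon)/m$ exactly, so $\kappa_m\to1/2-\epsilon$. Corollary~\ref{cor:best} gives $R(n)\sim(1/2-\epsilon)H/\ln n$.
\end{example}

\section{Conclusion}

We analyzed direct shaping codes as a function of both the parsing length and the amount of data. For i.i.d.\ words, we bounded the rate of convergence to the limit found by Liu and Siegel and showed that, on SLC flash with $t\geq 2^m$, its order is optimal in the worst case. For stationary ergodic sources satisfying~\eqref{eq:range}, a logarithmically growing parsing length removes the gap to the minimum cost. For irreducible aperiodic Markov sources with positive varentropy, we determined the remaining gap up to $o(1/m)$, together with the leading term of the learning cost. The expansion does not cover chains with zero varentropy, and we have not treated read errors or the page-dependent MLC code of~\cite{LS}.

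\appendices
\section{Proof of Lemma~\ref{lem:spectrum}}

\begin{IEEEproof}
For complex $\theta$, let $p_\theta$ be the matrix with entries $p(y,y')^{1-\theta}$ where $p(y,y')>0$, and zero elsewhere. Then
\begin{equation}\label{eq:transform}
\E\bigl[e^{\theta J};\,X_1=y,\,X_m=y'\bigr]=\mu(y)^{1-\theta}\,p_\theta^{\,m-1}(y,y').
\end{equation}
Near $\theta=0$, the matrix $p_\theta$ has a simple dominant eigenvalue $e^{\Lambda(\theta)}$ that is analytic in $\theta$. Hence
\[
\Lambda_m(\theta):=\ln\E e^{\theta J}=m\Lambda(\theta)+O(1)
\]
uniformly on a complex disc about $0$. By Cauchy's estimates, the same holds for the first three derivatives on a smaller disc. In particular, $\Lambda'(0)=H$ and $\Lambda''(0)=V$. We choose the disc so that $mV/2\leq\Lambda_m''(\theta)\leq2mV$ for real $\theta$ in it and large $m$.

For small real $\theta$, let $\Pr_\theta$ be the law tilted by $e^{\theta J-\Lambda_m(\theta)}$. Under this law, the centered variable $J-\Lambda_m'(\theta)$ has characteristic function $\exp(-\xi^2\Lambda_m''(\theta)/2+O(m|\xi|^3))$ on a fixed interval about $\xi=0$. Esseen's smoothing inequality~\cite[Section XVI.3]{Feller} gives, uniformly in $\theta$,
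\begin{equation}\label{eq:BE}
\sup_u\left|\Pr\nolimits_\theta\{J>u\}-Q\!\left(\frac{u-\Lambda_m'(\theta)}{\sqrt{\Lambda_m''(\theta)}}\right)\right|\leq\frac K{\sqrt m}.
\end{equation}

(a) For all real $\theta$, we have $\Lambda_m(\theta)\leq mH\theta+Km\theta^2+K$. This follows from Taylor's theorem inside the disc and from $0\leq J\leq Km$ outside it. Apply Chernoff's bound.

(b) For $z\leq1$, use~\eqref{eq:BE} with $\theta=0$ and $Q(z)\geq Q(1)$. For $z>B\sqrt{\ln m}$ with $B$ large, both the probability and $Q(z)$ are $O(m^{-3})$ by (a). In the remaining range we follow Cram\'er. Put
\[
z'=z\pm\frac{12\ln m}{\sqrt{mV}},\qquad\theta=\frac{z'}{\sqrt{mV}},\qquad Y=\frac{J-mH}{\sqrt{mV}}-z'.
\]
By~\eqref{eq:BE}, the tilted distribution function of $Y$ is within $O(m^{-1/2}\ln m)$ of the standard Gaussian one. Also, $\Lambda_m(\theta)-\theta mH=z'^2/2+o(1)$. Therefore
\[
\Pr\{Y>0\}=e^{-z'^2/2+o(1)}\,\E_\theta\bigl[e^{-z'Y};Y>0\bigr]
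=e^{-z'^2/2+o(1)}\Bigl(e^{z'^2/2}Q(z')+O(m^{-1/2}\ln m)\Bigr).
\]
Since $e^{z'^2/2}Q(z')\geq1/(K\sqrt{\ln m})$ and $Q(z')/Q(z)\to1$, the claim follows.

(c) We have $N(u)=\E[e^J;J\leq u]$. By~\eqref{eq:BE}, every interval of length one has probability at most $K/\sqrt m$. Summing a geometric series gives the upper bound.

For the lower bound, fix a large constant $\ell$ and choose $\theta$ with $\Lambda_m'(\theta)=u-\ell$. This is possible when $\delta$ is small, and $|\theta|\leq K(|u-mH|+\ell+1)/m\leq1$. By~\eqref{eq:BE}, $\Pr_\theta\{u-2\ell<J\leq u\}\geq m^{-1/2}$ if $\ell$ is large enough. Hence
\[
N(u)\geq m^{-1/2}\exp\bigl(u-3\ell+\Lambda_m(\theta)-\theta\Lambda_m'(\theta)\bigr)\geq m^{-1/2}\exp\bigl(u-3\ell-mV\theta^2\bigr).
\]

(d) We use the spectral proof of the local limit theorem for Markov chains~\cite{GH}. By Wielandt's theorem~\cite{Wielandt}, for real $\xi$ the spectral radius of $p_{\ii\xi}$ is at most one. Equality holds exactly when $p_{\ii\xi}$ is a unimodular multiple of $DpD^{-1}$ for a diagonal unitary $D$. For $\xi\neq0$, this is condition~\eqref{eq:lattice} with $d=2\pi/|\xi|$. The values of $\xi$ giving equality form a closed group, which is discrete because $V>0$. It is therefore $\{0\}$ or $(2\pi/d)\Z$, where $d$ is the largest value allowed in~\eqref{eq:lattice}.

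Let $\Phi(\xi)$ denote~\eqref{eq:transform} at $\theta=\ii\xi$. It is exponentially small in $m$ on compact sets that avoid this group. Near $0$, it equals $e^{m\Lambda(\ii\xi)}(\mu(y)\mu(y')+O(\xi))+O(\gamma^m)$. Let $\chi$ be bounded, measurable and continuous at $0$, with compact support that meets the group only at $0$. Rescaling $\xi$ by $\sqrt m$ and using dominated convergence gives, uniformly in $u$,
\[
\frac{\sqrt m}{2\pi}\int e^{-\ii\xi u}\Phi(\xi)\chi(\xi)\,d\xi=\chi(0)\mu(y)\mu(y')\varphi_V(x)+o(1),\qquad x=\frac{u-mH}{\sqrt m}.
\]
In the lattice case, taking $\chi$ equal to $d$ on $[-\pi/d,\pi/d]$ and zero elsewhere gives the probability of each lattice point. In the nonlattice case, the formula applies to all integrable test functions with compactly supported Fourier transform. The indicator of an interval lies between two such functions with arbitrarily close integrals; compare~\cite{Stone}. In both cases, summing over $y$ and $y'$ shows that for each bounded interval $\mathcal I$, uniformly in $u$,
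\[
\sqrt m\,\Pr\{J-u\in\mathcal I\}=\varphi_V(x)\,\nu(u-m\omega+\mathcal I)+o(1).
\]
Approximate $e^w$ on $[-\ell,0]$ by step functions, and bound the contribution of $J<u-\ell$ as in (c). Letting $\ell\to\infty$ yields
\[
\sqrt m\,e^{-u}N(u)=\varphi_V(x)\,e^{m\omega-u}F(u-m\omega)+o(1).
\]
Since $e^{-u}F(u)$ is bounded away from zero, this proves (d).
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{AF} R. Alicki and M. Fannes, ``Entanglement boost for extractable work from ensembles of quantum batteries,'' \emph{Phys. Rev. E}, vol. 87, 042123, 2013.
\bibitem{Assouad} P. Assouad, ``Deux remarques sur l'estimation,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol. 296, pp. 1021--1024, 1983.
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{GH} Y. Guivarc'h and J. Hardy, ``Th\'eor\`emes limites pour une classe de cha\^ines de Markov et applications aux diff\'eomorphismes d'Anosov,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 24, pp. 73--98, 1988.
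\bibitem{Jagmohan} A. Jagmohan, M. Franceschini, L. A. Lastras-Monta\~no, and J. Karidis, ``Adaptive endurance coding for NAND Flash,'' in \emph{Proc. IEEE GLOBECOM Workshops}, 2010, pp. 1841--1845.
\bibitem{KV05} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol. 71, pp. 291--307, 2005.
\bibitem{Kont} I. Kontoyiannis, ``Asymptotic recurrence and waiting times for stationary processes,'' \emph{J. Theoret. Probab.}, vol. 11, pp. 795--811, 1998.
\bibitem{KV} I. Kontoyiannis and S. Verd\'u, ``Lossless data compression at finite blocklengths,'' arXiv:1212.2668, 2012.
\bibitem{LHBS} Y. Liu, P. Huang, A. W. Bergman, and P. H. Siegel, ``Rate-constrained shaping codes for structured sources,'' arXiv:2001.02748, 2020.
\bibitem{LS} Y. Liu and P. H. Siegel, ``On the performance of direct shaping codes,'' arXiv:2007.05638, 2020.
\bibitem{LSz} G. Louchard and W. Szpankowski, ``On the average redundancy rate of the Lempel--Ziv code,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, pp. 2--8, 1997.
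\bibitem{MS} K. Marton and P. C. Shields, ``Entropy and the consistent estimation of joint distributions,'' \emph{Ann. Probab.}, vol. 22, pp. 960--977, 1994.
\bibitem{OW} D. S. Ornstein and B. Weiss, ``Entropy and data compression schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, pp. 78--83, 1993.
\bibitem{Rivest} R. Rivest, ``On self-organizing sequential search heuristics,'' \emph{Commun. ACM}, vol. 19, pp. 63--67, 1976.
\bibitem{Sharon} E. Sharon et al., ``Data shaping for improving endurance and reliability in sub-20nm NAND,'' presented at \emph{Flash Memory Summit}, Santa Clara, CA, Aug. 2014.
\bibitem{Stone} C. Stone, ``A local limit theorem for nonlattice multi-dimensional distribution functions,'' \emph{Ann. Math. Statist.}, vol. 36, pp. 546--551, 1965.
\bibitem{SV} W. Szpankowski and S. Verd\'u, ``Minimum expected length of fixed-to-variable lossless compression without prefix constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, pp. 4017--4025, 2011.
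\bibitem{TH} H. Tajima and M. Hayashi, ``Optimal efficiency of heat engines with finite-size heat baths,'' arXiv:1405.6457, 2014.
\bibitem{WCV} G. Watanabe, C. Chen, and B. P. Venkatesh, ``Scaling law of asymptotic freedom in collective charging of quantum batteries,'' arXiv:2606.10054, 2026.
\bibitem{Wielandt} H. Wielandt, ``Unzerlegbare, nicht negative Matrizen,'' \emph{Math. Z.}, vol. 52, pp. 642--648, 1950.
\end{thebibliography}
\end{document}
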